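# Squared-Slack Formulations without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding and Wright proved that approximate second-order points of the squared-slack reformulation of a nonlinear program are approximate second-order points of the program itself, provided that the nearly active constraint gradients are linearly independent. We remove this hypothesis at the cost of a small random shift of the constraints. For $C^2$ definable data, for example polynomials, the following holds with high probability: every $\epsilon$-approximate second-order point of the shifted reformulation in a given ball is an approximate second-order point of the original program, with primal and dual infeasibility $O(\epsilon^{3/5})$. For arbitrary $C^\infty$ data, every exponent below $3/5$ is attained. The probability bound behind this rate is sharp up to a constant factor, already for convex quadratic programs in two variables. For the unshifted reformulation, we find a constraint qualification, weaker than linear independence, that is necessary and sufficient for limits of approximate second-order points to be weak second-order points.

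## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ be twice continuously differentiable. The problem

$$\min_x\ f(x)\quad\text{s.t.}\quad c(x)\ge0 \tag{NLP}$$

becomes equality constrained when squared-slack variables are introduced:

$$\min_{x,v}\ f(x)\quad\text{s.t.}\quad c(x)=v\odot v. \tag{SSV}$$

Multipliers of (SSV) can have the wrong sign at first-order points. Exact second-order necessary (2N) conditions rule this out; see Bertsekas [3, Section 3.3.2]. Ding and Wright [9] extend this exact correspondence to semidefinite constraints. Tang and Toh [14] obtain an exact correspondence for degenerate polyhedra, using second-order tangent sets.

Algorithms return only approximate 2N points. The main theorem of Ding and Wright [8, Theorem 3.6] transfers such points from (SSV) to (NLP) under a form of the linear independence constraint qualification (LICQ). To our knowledge, it is the strongest earlier result of this kind for (SSV). Levin, Kileel, and Boumal [12] prove a related approximate transfer for factorizations of bounded-rank matrices.

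The LICQ hypothesis cannot simply be deleted. Take $f(x)=-x$ and $c(x)=(x,x,1-x)$. At $x=0$, $v=(0,t,1)$, with multiplier $s=(0,-1,0)$ and $t>0$, the gradient of the Lagrangian of (SSV) has norm $2t$ and the constraint residual has norm $t^2$. The second-order inequality holds exactly. Yet $x=0$ maximizes $f$ over the feasible set.

We therefore also study the shifted reformulation

$$\min_{x,v}\ f(x)\quad\text{s.t.}\quad c(x)+b=v\odot v, \tag{SSV$_b$}$$

where $b$ is drawn once, uniformly from $[0,\delta]^m$. Since $b\ge0$, no feasible $x$ is lost.

Generic perturbations are known to restore regularity; see Spingarn and Rockafellar [13], Drusvyatskiy, Ioffe, and Lewis [10], and Bolte, Hochart, and Pauwels [5]. Those results do not give rates for approximate second-order points. Approximate second-order points of randomly perturbed Burer–Monteiro factorizations are studied in [4, 6]. We borrow two techniques from quantitative Sard theory: integration along definable curves of bounded length [7, 11], and local replacement of smooth data by Taylor polynomials [17].

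### Motivation, Outline, Contributions

Section 2 proves a transfer theorem from (SSV$_b$) to (NLP) with no constraint qualification (Theorems 2.3 and 2.7) and shows that the bound in Theorem 2.3 is sharp. In [8], LICQ supplies the direction on which the second-order inequality is tested. Our new step, Lemma 2.5, obtains this direction from the velocity of a curve of points whose multipliers have the wrong sign. The resulting differential inequality shows that such a curve covers only a short range of shifts.

Section 3 treats $b=0$. It weakens LICQ and shows that the weaker condition cannot be relaxed further (Theorem 3.2).

### Notation

Norms are Euclidean or the induced operator norms unless marked otherwise, and $\odot$ is the componentwise product. The Jacobian of $c$ is $J(x)$, and $J_I(x)$ consists of its rows indexed by $I$. We write $\mathcal L_o(x,s)=f(x)-s^Tc(x)$ and $H(x,s)=\nabla^2_{xx}\mathcal L_o(x,s)$. With $N=n+m$ and $y=(x,v)\in\mathbb R^N$, set

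$$\Psi(y)=v\odot v-c(x),\qquad G(y)=D\Psi(y)=\begin{bmatrix}-J(x)&2\operatorname{diag}(v)\end{bmatrix},\qquad \mathcal L(y,s)=f(x)+s^T\Psi(y).$$

The constraint of (SSV$_b$) is $\Psi(y)=b$. Derivatives of $\mathcal L$ are taken in $y$:

$$\nabla\mathcal L=(\nabla_x\mathcal L_o,\ 2s\odot v),\qquad \nabla^2\mathcal L=\begin{bmatrix}H&0\\0&2\operatorname{diag}(s)\end{bmatrix}.$$

"Definable" means definable in a fixed o-minimal expansion of the real field [15]. Polynomial and semialgebraic functions are examples. A *weak 2N point* of (NLP) is a KKT point with a multiplier $s$ for which $H(x,s)$ is positive semidefinite on the null space of the active constraint gradients.

## 2. Properties of the shifted reformulation

### 2.1. Approximate 2N conditions

**Definition 2.1.** A pair $(y,s)$ is *$(\epsilon_1,\epsilon_3)$-critical* if

$$\|\nabla\mathcal L(y,s)\|\le\epsilon_1,\qquad d^T\nabla^2\mathcal L(y,s)\,d\ge-\epsilon_3\|d\|^2\quad\text{for all }d\in\ker G(y). \tag{2.1}$$

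It is an *$(\epsilon_1,\epsilon_2,\epsilon_3)$-approximate 2N point of* (SSV$_b$) if also $\|\Psi(y)-b\|\le\epsilon_2$.

For $b=0$ this is [8, Definition 3.5].

**Definition 2.2.** Let $\mathcal A_\zeta=\{i: c_i(x)\le\zeta\}$. A pair $(x,s)$ is an *approximate 2N point of* (NLP) with parameters $(\epsilon_{\rm foc},\epsilon_{\rm pf},\epsilon_{\rm cs},\epsilon_{\rm df},\epsilon_{\rm soc},\zeta)$ if

$$\|\nabla_x\mathcal L_o(x,s)\|\le\epsilon_{\rm foc},\qquad \min_i c_i(x)\ge-\epsilon_{\rm pf},\qquad \|s\odot c(x)\|\le\epsilon_{\rm cs},\qquad \min_i s_i\ge-\epsilon_{\rm df},$$

and $w^TH(x,s)w\ge-\epsilon_{\rm soc}\|w\|^2$ for all $w\in\ker J_{\mathcal A_\zeta}(x)$.

In place of our dual feasibility condition, [8, Definition 3.4] asks only that $s_i+a_ic_i(x)\ge-\epsilon_{\rm pd}$ for some $a_i\ge0$. Ours is the case $a_i=0$. If $\zeta\ge2\epsilon_2$ and $J_{\mathcal A_\zeta}(x)$ has full row rank, then [8, Theorem 3.6] gives, for $b=0$,

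$$\epsilon_{\rm foc}=\epsilon_1,\qquad \epsilon_{\rm pf}=\epsilon_2,\qquad \epsilon_{\rm cs}=O(\epsilon_1+\epsilon_2),$$

$$\epsilon_{\rm pd}=O(\epsilon_1\zeta^{-1/2}+\epsilon_2+\epsilon_3),\qquad \epsilon_{\rm soc}=O(\epsilon_3+\epsilon_3\zeta^{-1}+\epsilon_1\zeta^{-3/2}).$$

The constants there depend on $c(x)$, $J(x)$, $s$, and $H(x,s)$.

For the rest of this section, fix $R\ge1$, let $\epsilon_1,\epsilon_2,\epsilon_3,\delta\in(0,1]$, and let $b$ be uniform on $[0,\delta]^m$. Let $\mathcal S_b$ be the set of $(\epsilon_1,\epsilon_2,\epsilon_3)$-approximate 2N points $(y,s)$ of (SSV$_b$) with $\|y\|\le R$. No bound is placed on $s$. For $\eta>0$, put

$$P(\eta)=\Pr\big[\text{some }(y,s)\in\mathcal S_b\text{ has }\min_i s_i\le-\eta\big],\qquad \ell=\frac{\epsilon_1\sqrt{\epsilon_1+\epsilon_3}}{\eta^{3/2}}.$$

For data that are not definable, $\Pr$ may be read as outer probability.

**Theorem 2.3.** *Let $f$ and $c$ be $C^2$ and definable. There is a constant $C$, depending only on $f,c,R$, with the following properties.*

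*(a) For every $\eta\ge6(\epsilon_1+\epsilon_3)$,*

$$P(\eta)\le C\,\frac{\epsilon_2+\ell}{\delta}. \tag{2.2}$$

*(b) Let $p\in(0,1)$ and $\epsilon_2\le p\delta/(2C)$. With probability at least $1-p$, for every $(x,v,s)\in\mathcal S_b$ and every $\zeta\ge2\epsilon_2$, the pair $(x,s)$ is an approximate 2N point of* (NLP) *with*

$$\epsilon_{\rm foc}=\epsilon_1,\qquad \epsilon_{\rm pf}=\delta+\epsilon_2,\qquad \epsilon_{\rm cs}=\tfrac12R\epsilon_1+(\sqrt m\,\delta+\epsilon_2)\|s\|_\infty,$$

$$\epsilon_{\rm df}=\max\Big\{6(\epsilon_1+\epsilon_3),\ \Big(\frac{2C\epsilon_1\sqrt{\epsilon_1+\epsilon_3}}{p\delta}\Big)^{2/3}\Big\},\qquad \epsilon_{\rm soc}=\epsilon_3+\|J(x)\|^2\Big(\frac{\epsilon_3}{\zeta}+\frac{\epsilon_1}{\zeta^{3/2}}\Big).$$

*If $f$ and $c$ are polynomials of degree at most $D$, then $C$ depends only on $n,m,D,R$.*

For polynomial data, therefore, $\epsilon_{\rm df}$ does not depend on the coefficients, the multipliers, or any condition number. Substituting equal tolerances and $\delta=\epsilon^{3/5}$ gives the following rate.

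**Corollary 2.4.** *Fix $p\in(0,1)$ and $\zeta>0$. In Theorem 2.3, take $\epsilon_1=\epsilon_2=\epsilon_3=\epsilon$ and $\delta=\epsilon^{3/5}$. For all small $\epsilon$, with probability at least $1-p$, every point of $\mathcal S_b$ gives an approximate 2N point of* (NLP) *with*

$$\epsilon_{\rm foc},\ \epsilon_{\rm soc}=O(\epsilon),\qquad \epsilon_{\rm pf},\ \epsilon_{\rm df}=O(\epsilon^{3/5}),\qquad \epsilon_{\rm cs}=O(\epsilon+\|s\|_\infty\epsilon^{3/5}).$$

The proof of the theorem rests on the next lemma. It also uses two standard consequences of o-minimality, proved in Appendix A.

**Lemma 2.5.** *Let $f$ and $c$ be $C^2$ and definable, let $\epsilon_1,\epsilon_3>0$, and let $\eta\ge2(\epsilon_1+\epsilon_3)$. Define*

$$\mathcal B_i=\{\Psi(y):\ \|y\|\le R,\ (y,s)\text{ is }(\epsilon_1,\epsilon_3)\text{-critical for some }s\text{ with }s_i\le-\eta\}.$$

*Every line parallel to $e_i$ meets $\mathcal B_i$ in a set of length at most $5K\sqrt N R\,\ell$. The integer $K$ depends only on $f$ and $c$. For polynomials of degree at most $D$, it depends only on $n,m,D$.*

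*Proof.* Fix a line $\{b^0+te_i\}$ and write $g=\nabla\mathcal L(y,s)$. The conditions defining $\mathcal B_i$, including (2.1), are first-order formulas in definable functions. Apply Lemma A.1 with variables $(y,s,g,v_i^2)$ and parameters $(b^0,\epsilon_1,\epsilon_3,\eta,R)$. In the polynomial case, include the coefficients among the parameters.

Up to finitely many points, $\{t: b^0+te_i\in\mathcal B_i\}$ is then a union of at most $K$ open intervals. On each such interval $I$ there is a $C^1$ curve $(y(t),s(t))$ of $(\epsilon_1,\epsilon_3)$-critical pairs with

$$\Psi(y(t))=b^0+te_i,\qquad \|y(t)\|\le R,\qquad \mu(t):=-s_i(t)\ge\eta.$$

Along this curve, $v_i^2$ and all coordinates of $y,s,g$ are monotone. Hence

$$\int_I\|\dot y\|\,dt\le2\sqrt N R,\qquad \int_I\|\dot g\|\,dt\le2\sqrt N\epsilon_1. \tag{2.3}$$

The bound $\|g\|\le\epsilon_1$ also gives

$$4v_i^2\le\epsilon_1^2/\mu^2. \tag{2.4}$$

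Differentiation in $t$ yields $G\dot y=e_i$ and $\dot g=\nabla^2\mathcal L\,\dot y+G^T\dot s$. Therefore

$$\dot y^T\nabla^2\mathcal L\,\dot y=\dot g^T\dot y+\dot\mu .$$

Let $\hat e=(0,e_i)\in\mathbb R^n\times\mathbb R^m$. Then $G\hat e=2v_ie_i$ and $\nabla^2\mathcal L\,\hat e=-2\mu\hat e$. In particular,

$$d=\hat e-2v_i\dot y\in\ker G .$$

Insert $d$ in (2.1) and use $\|d\|^2\le2+8v_i^2\|\dot y\|^2$:

$$-2\mu+8\mu v_i\dot v_i+4v_i^2(\dot g^T\dot y+\dot\mu)\ \ge\ -2\epsilon_3-8\epsilon_3v_i^2\|\dot y\|^2 .$$

We have $2\mu-2\epsilon_3\ge\mu$. Dividing by $\mu$ and applying (2.4), we obtain

$$1\le4\Big|\frac{d}{dt}v_i^2\Big|+\frac{\epsilon_1^2|\dot\mu|}{\mu^3}+\frac{\epsilon_1^2}{\eta^3}\Big(\|\dot g\|\,\|\dot y\|+2\epsilon_3\|\dot y\|^2\Big).$$

For $a_1,a_2\ge0$, the inequality $1\le a_1+a_2$ implies $1\le a_1+\sqrt{a_2}$. Thus

$$1\le4\Big|\frac{d}{dt}v_i^2\Big|+\frac{\epsilon_1^2|\dot\mu|}{\mu^3}+\frac{\epsilon_1}{\eta^{3/2}}\Big(\sqrt{\|\dot g\|\,\|\dot y\|}+\sqrt{2\epsilon_3}\,\|\dot y\|\Big).$$

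Integrate over $I$. By monotonicity, (2.4), and $\mu\ge\eta$, the first two terms contribute at most $\epsilon_1^2/\eta^2$ and $\epsilon_1^2/(2\eta^2)$. For the last term, use Cauchy–Schwarz and (2.3). Since $\epsilon_1^2/\eta^2\le\ell$ and $R\ge1$,

$$|I|\le\frac{3\epsilon_1^2}{2\eta^2}+\frac{2\sqrt N\epsilon_1}{\eta^{3/2}}\big(\sqrt{R\epsilon_1}+R\sqrt{2\epsilon_3}\big)\le\Big(\tfrac32+2\sqrt{3N}\,R\Big)\ell\le5\sqrt NR\,\ell .\qquad\square$$

*Proof of Theorem 2.3.*

**Dual feasibility.** Lemma 2.5 and Fubini's theorem give $\Pr[b\in\mathcal B_i]\le5K\sqrt NR\,\ell/\delta$. If some point of $\mathcal S_b$ has $s_i\le-\eta$, then $b\in\mathcal B_i+[-\epsilon_2,\epsilon_2]^m$. The sets $\mathcal B_i$ form a definable family in the parameters used above. Lemma A.2 and a union bound over $i$ now give (2.2), with the stated dependence of $C$.

For $\eta=\epsilon_{\rm df}$, each of the two terms in (2.2) is at most $p/2$. This proves the dual feasibility claim in (b). The remaining claims hold for every $b\in[0,\delta]^m$, by the arguments of [8], which we include.

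**First-order condition and primal feasibility.** The first follows from (2.1). For the second, $c_i(x)\ge v_i^2-b_i-\epsilon_2\ge-\delta-\epsilon_2$.

**Complementary slackness.** Write $s\odot c(x)=(s\odot v)\odot v-s\odot\Psi(y)$. Then use $\|s\odot v\|\le\epsilon_1/2$, $\|v\|\le R$, and $\|\Psi(y)\|\le\sqrt m\,\delta+\epsilon_2$.

**Second-order condition.** For $j\notin\mathcal A_\zeta$ we have $v_j^2\ge\zeta/2$, and so $2|s_j|\le\epsilon_1\sqrt{2/\zeta}$. Suppose that $w$ and $(z_j)_{j\in\mathcal A_\zeta}$ satisfy $\nabla c_j(x)^Tw=2v_jz_j$ for $j\in\mathcal A_\zeta$. For the other indices, set $z_j=\nabla c_j(x)^Tw/(2v_j)$. Then $(w,z)\in\ker G$ and

$$\sum_{j\notin\mathcal A_\zeta}z_j^2\le\frac{\|J(x)\|^2\|w\|^2}{2\zeta}.$$

Hence (2.1) gives

$$w^TH(x,s)w+\sum_{j\in\mathcal A_\zeta}(2s_j+\epsilon_3)z_j^2\ge-\epsilon_{\rm soc}\|w\|^2. \tag{2.5}$$

For $w\in\ker J_{\mathcal A_\zeta}(x)$, take $z_j=0$ on $\mathcal A_\zeta$. $\square$

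*Remark 2.1.* The good event covers all of $\mathcal S_b$ at once. The theorem therefore applies to any equality-constrained solver that returns a point of $\mathcal S_b$, however its output depends on $b$.

### 2.2. Complementarity with unbounded multipliers

As in [8], our bound on $\epsilon_{\rm cs}$ involves $\|s\|_\infty$. Without a constraint qualification, this quantity can diverge as $\epsilon\to0$. The complementarity error still tends to zero.

**Proposition 2.6.** *In the setting of Corollary 2.4, for every $\gamma>0$, the probability that some point of $\mathcal S_b$ has $\|s\odot c(x)\|>\gamma$ tends to zero as $\epsilon\to0$.*

*Proof.* Consider the definable set

$$\mathcal N=\{\Psi(y):\ \|y\|\le R,\ \text{and }\|\nabla\mathcal L(y,s)\|\le1,\ s^T\Psi(y)\ge\gamma/2\text{ for some }s\}.$$

We claim that, for each $\beta\in[0,1]^m$, we have $t\beta\notin\mathcal N$ for all small $t>0$. Otherwise Lemma A.1 gives a $C^1$ curve $(y(t),s(t))$ on some interval $(0,t_0)$ that satisfies the conditions above, with $\Psi(y(t))=t\beta$ and $\int\|\dot y\|\,dt\le2\sqrt NR$. Along this curve,

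$$\frac{d}{dt}f(x(t))=\nabla\mathcal L^T\dot y-s^T\beta\le\|\dot y\|-\frac{\gamma}{2t}.$$

Integrating near $t=0$ contradicts the boundedness of $f$ on the ball. This proves the claim.

Writing $b=\delta\beta$ and using dominated convergence, we get $\Pr[b\in\mathcal N]\to0$. Since $\epsilon/\delta\to0$, Lemma A.2 and (2.2) with $\eta=1$ show that the following hold with probability tending to one:

- $b\notin\mathcal N+[-\epsilon,\epsilon]^m$;
- $b_j\ge\epsilon$ for all $j$;
- $s_j>-1$ for all $j$, at every point of $\mathcal S_b$.

On this event, take $(y,s)\in\mathcal S_b$ and put $b'=\Psi(y)$. Then $0\le b'_j\le2\delta$ and $s^Tb'<\gamma/2$. Hence

$$\|s\odot b'\|_1=s^Tb'+2\sum_j\max\{-s_j,0\}\,b'_j\le\gamma/2+4m\delta .$$

It follows that $\|s\odot c(x)\|\le R\epsilon/2+\gamma/2+4m\delta\le\gamma$ for small $\epsilon$. $\square$

### 2.3. Smooth data

**Theorem 2.7.** *Let $f$ and $c$ be $C^k$ with $k\ge3$, not necessarily definable. There is a constant $C$, depending only on $f,c,k,R$, such that for $6(\epsilon_1+\epsilon_3)\le\eta\le1$,*

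$$P(\eta)\le C\,\epsilon_1^{-4n/(k-2)}\,\frac{\epsilon_2+\ell}{\delta}.$$

*In particular, for $C^\infty$ data, Corollary 2.4 holds with $3/5$ replaced by any $a\in(0,3/5)$.*

*Proof.* Let $\sigma=\epsilon_1^{3/2}$, so that $\sigma\le\ell$. Let $\tau\in(0,\sigma]$ be chosen below. Cover $\{\|x\|\le R\}$ by $O(\tau^{-n/(k-2)})$ cubes such that, on each cube, the Taylor polynomials $\tilde f,\tilde c$ of degree $k-1$ approximate $f,c$ and their first two derivatives to within $\tau$. Tildes will mark objects built from these polynomials, and $\sigma_{\min}(G)=\min_{\|\lambda\|=1}\|G^T\lambda\|$.

Fix a cube. Suppose that $(y,s)\in\mathcal S_b$ has $x$ in this cube and $s_i\le-\eta$. Then $\|\tilde\Psi(y)-b\|\le\epsilon_2+\tau$.

**Case 1: $\sigma_{\min}(\tilde G(y))\le2\sigma$.** For some $j$, the point $\tilde\Psi(y)$ lies in

$$\mathcal C_j=\{\tilde\Psi(y'):\ \|y'\|\le R,\ \|\tilde G(y')^T\lambda\|\le2\sigma\text{ for some }\lambda\text{ with }|\lambda_j|\ge m^{-1/2}\}.$$

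Apply Lemma A.1 on a line parallel to $e_j$. On each resulting curve, $\tilde G\dot y'=e_j$, so

$$m^{-1/2}\le|\lambda^T\tilde G\dot y'|\le2\sigma\|\dot y'\|.$$

By the length bound in (2.3), each interval has length at most $4\sqrt{mN}R\sigma$. Thus $\Pr[b\in\mathcal C_j]=O(\sigma/\delta)$.

**Case 2: $\sigma_{\min}(\tilde G(y))>2\sigma$.** Then $\sigma_{\min}(G(y))\ge\sigma$, so $\|s\|\le(\|\nabla f(x)\|+1)/\sigma$. Consequently, for some $C_1\ge1$ depending only on $f,c,R$,

$$\|\nabla^2\mathcal L\|\le C_1/\sigma,\qquad \|\nabla\tilde{\mathcal L}-\nabla\mathcal L\|\le C_1\tau/\sigma,\qquad \|\nabla^2\tilde{\mathcal L}-\nabla^2\mathcal L\|\le C_1\tau/\sigma .$$

A unit vector $\tilde d\in\ker\tilde G$ satisfies $\|G\tilde d\|\le\tau$, so it lies within $\tau/\sigma$ of its projection onto $\ker G$. Applying (2.1) to that projection gives

$$\tilde d^T\nabla^2\tilde{\mathcal L}\,\tilde d\ge-\epsilon_3-3C_1\tau/\sigma^2 .$$

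Choose $\tau=\epsilon_1^4/(3C_1)$. Then $(y,s)$ is $(2\epsilon_1,\epsilon_1+\epsilon_3)$-critical for the polynomial data. Lemma 2.5 applies with these tolerances, because $\eta\ge6\epsilon_1+2\epsilon_3$. Hence $\tilde\Psi(y)$ lies in the corresponding set $\tilde{\mathcal B}_i$, and $\Pr[b\in\tilde{\mathcal B}_i]=O(\ell/\delta)$.

In both cases the probability bounds are uniform in the polynomial coefficients. By Lemma A.2, each cube contributes $O((\epsilon_2+\ell)/\delta)$ to $P(\eta)$. Summing over the cubes proves the bound.

For the last claim, take equal tolerances and $\delta=\eta=\epsilon^a$. Then $(\epsilon_2+\ell)/\delta=O(\epsilon^{1-a}+\epsilon^{(3-5a)/2})$, so $P(\eta)\to0$ once $k$ is large enough. The other estimates in Theorem 2.3 did not use definability. $\square$

*Remark 2.2.* Some assumption beyond $C^2$ is needed. For $n\ge3$, Whitney [16] constructed a $C^{n-1}$ function on $\mathbb R^n$ that is nonconstant on an arc of critical points. Let $c$ be such a function, normalized so that its values on the arc cover $[-1,0]$, and let $f=-c$. Take $x$ on the arc with $c(x)=-b$, a small $v\ne0$, and $s=-1$. For large $R$, this shows that $P(1)=1$ for all tolerances.

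### 2.4. Sharpness

**Proposition 2.8.** *Let $R=3$ and $6(\epsilon_1+\epsilon_3)\le\eta\le1$. There is a convex quadratic program with $n=m=2$ for which*

$$P(\eta)\ge\min\Big\{1,\ \frac{\epsilon_2+\ell/6}{\delta}\Big\}.$$

*Moreover, no change of multiplier removes the error: every approximate 2N point of this instance of* (NLP) *has $\epsilon_{\rm foc}+2\epsilon_{\rm df}\ge\eta$.*

*Proof.* Put $\alpha=\ell/6$ and $t=\epsilon_1/(4\eta)$, so that $t^2\le\ell/16\le\alpha$. Let

$$c(x)=(x_2,\ x_2+\alpha x_1),\qquad f(x)=-\eta\,c_2(x)+\epsilon_1x_1^2/8 .$$

The event $|b_1-b_2|\le\alpha+\epsilon_2$ has probability at least $\min\{1,(\alpha+\epsilon_2)/\delta\}$. On this event, choose $|x_1|\le2$ with $|t^2+b_1-b_2-\alpha x_1|\le\epsilon_2$. Set $x_2=-b_1$, $v=(0,t)$, and $s=(0,-\eta)$.

Then $\|y\|\le3$ and $\|\Psi(y)-b\|\le\epsilon_2$. The gradient $\nabla\mathcal L=(\epsilon_1x_1/4,0,0,-\epsilon_1/2)$ has norm at most $\epsilon_1$. A vector $d=(w,z)\in\ker G$ has $w_2=0$ and $\alpha w_1=2tz_2$, so

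$$d^T\nabla^2\mathcal L\,d=\Big(\frac{\epsilon_1}{4}-\frac{\eta\alpha^2}{2t^2}\Big)w_1^2=\Big(\frac{\epsilon_1}4-\frac29(\epsilon_1+\epsilon_3)\Big)w_1^2\ge-\epsilon_3\|d\|^2 .$$

Thus $(y,s)\in\mathcal S_b$. Finally, $\partial_{x_2}\mathcal L_o(x,\hat s)=-\eta-\hat s_1-\hat s_2$ for every $\hat s$, which gives the last claim. $\square$

So (2.2) is optimal up to its constant, as a bound that is uniform over polynomial data of bounded degree. With equal tolerances, a uniform guarantee $P(\eta)<1$ requires $\delta\eta^{3/2}>\sqrt2\,\epsilon^{3/2}/6$. The shift size $\delta$ and the sign error $\eta$ therefore cannot both be $o(\epsilon^{3/5})$. An individual problem may admit a better rate.

*Remark 2.3.* The constant $C$ must grow exponentially with $n$, even for linear programs. Take the constraints $0\le x_j\le1$ together with $c_0(x)=-\delta\sum_{j=1}^n4^{-j}x_j\ge0$. Let $f=-c_0$, $s=-e_0$, and $R=3\sqrt n$.

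At a vertex of the shifted box, use exact slacks for the box constraints and a small $v_0\ne0$. Every $(w,z)\in\ker G$ then has $w=0$ and $z_0=0$, so (2.1) holds. At the $2^{n-1}$ vertices with $x_1\ge1$, the values of $-c_0$ lie in $[0,2\delta/3]$ and are at least $4^{-n}\delta$ apart. Hence $P(1)\ge2^{n-1}\epsilon_2/\delta$ whenever $\epsilon_2\le4^{-n}\delta$, however small $\epsilon_1$ and $\epsilon_3$ are.

## 3. Constraint qualifications for the unshifted reformulation

Now let $b=0$. Fix a feasible point $x^*$ with active set $A$, and put

$$E=\big\{i\in A:\ -\nabla c_i(x^*)\in\operatorname{cone}\{\nabla c_j(x^*):j\in A\}\big\},\qquad F=A\setminus E .$$

**Definition 3.1.** *Reduced LICQ* holds at $x^*$ if $J_E(x)$ has constant rank near $x^*$ and

$$\operatorname{rank}J_A(x^*)=\operatorname{rank}J_E(x^*)+|F| .$$

The first requirement is the "constant rank of the subspace component" condition of Andreani, Haeser, Schuverdt, and Silva [2], under which the constraints in $E$ act locally as equalities. LICQ implies reduced LICQ, and $c(x)=(x_1,-x_1,x_2)$ at the origin shows that the converse fails. The question answered by part (b) below is modeled on the one posed in [1] for sequences with nonnegative multipliers.

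**Theorem 3.2.**

*(a) Let $f$ and $c$ be $C^2$, and let reduced LICQ hold at $x^*$. There are a neighborhood $U$ of $x^*$ and constants $C,\zeta,\bar\epsilon>0$ with the following property. Let $(x,v,s)$ be an $(\epsilon_1,\epsilon_2,\epsilon_3)$-approximate 2N point of* (SSV) *with $x\in U$ and all $\epsilon_i\le\bar\epsilon$. Then there is $\hat s$, equal to $s$ outside $E$ and with $\|\hat s\|\le C$, such that $(x,\hat s)$ is an approximate 2N point of* (NLP) *with*

$$\epsilon_{\rm foc}=\epsilon_1,\quad \epsilon_{\rm pf}=\epsilon_2,\quad \epsilon_{\rm cs}=C(\epsilon_1+\epsilon_2),\quad \epsilon_{\rm df}=\epsilon_3+C\epsilon_1^{2/3},\quad \epsilon_{\rm soc}=C(\epsilon_1+\epsilon_3).$$

*The primal-dual inequality of [8] also holds, with $a_i\in[0,C]$ and $\epsilon_{\rm pd}=C(\epsilon_1+\epsilon_2+\epsilon_3)$.*

*(b) Let $c$ be $C^3$. Reduced LICQ at $x^*$ is equivalent to the following property.*

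> *(T) For every $f\in C^2$, if $(x^k,v^k,s^k)$ are approximate 2N points of* (SSV) *with tolerances tending to zero and $x^k\to x^*$, then $x^*$ is a weak 2N point of* (NLP).

*Proof of (a).* Choose $\zeta$ and $U$ so that $\mathcal A_\zeta=A$ on $U$, and take $\bar\epsilon\le\min\{1,\zeta/2\}$. We shrink $U$ as needed. "Bounded" means bounded independently of the point and the tolerances. For $j\notin A$ we have $|s_j|\le\epsilon_1/\sqrt{2\zeta}$, so $J_A(x)^Ts_A$ is bounded.

**Choice of multiplier.** An index lies in $E$ exactly when it is in the support of some $\lambda\ge0$ with $J_A(x^*)^T\lambda=0$. Summing such vectors gives $\lambda^*\in\mathbb R^E$ with positive entries and $J_E(x^*)^T\lambda^*=0$.

Let $B\subset E$ index a row basis of $J_E(x^*)$. Then $J_{B\cup F}(x)$ has full row rank, uniformly on $U$. By the constant rank theorem, $c_E=\psi\circ c_B$ on $U$ for a $C^2$ map $\psi$ with $\psi(0)=0$. (If $B$ is empty, then $c_E\equiv0$.) Thus $J_E=D\psi\,J_B$ and $D\psi(0)^T\lambda^*=0$. From

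$$J_A^Ts_A=J_B^T(D\psi^Ts_E)+J_F^Ts_F$$

we see that $D\psi^Ts_E$ and $s_F$ are bounded.

Regard vectors in $\mathbb R^B$ as vectors in $\mathbb R^E$ by appending zeros. With $D\psi$ evaluated at $c_B(x)$, set

$$\hat s_E=D\psi^Ts_E+M(\lambda^*-D\psi^T\lambda^*).$$

On $U$ we have $\lambda^*-D\psi^T\lambda^*\ge\lambda^*/2$. For a large fixed $M$, the vector $\hat s_E$ is therefore nonnegative and bounded.

The difference $\nu=s_E-\hat s_E$ satisfies $J_E(x)^T\nu=0$, and hence $D\psi^T\nu=0$. By the chain rule, $\nabla^2(\nu^Tc_E)(x)=J_B^T\nabla^2(\nu^T\psi)J_B$. Consequently

$$\nabla_x\mathcal L_o(x,\hat s)=\nabla_x\mathcal L_o(x,s),\qquad w^TH(x,\hat s)w=w^TH(x,s)w\quad\text{for }w\in\ker J_E(x). \tag{3.1}$$

Inequality (2.5) needs only $C^2$ data. Together with (3.1), it gives $\epsilon_{\rm soc}$. The values of $\epsilon_{\rm foc}$ and $\epsilon_{\rm pf}$ are immediate.

**Complementary slackness.** For $j\notin E$, use $|s_jc_j(x)|\le|v_j|\epsilon_1/2+|s_j|\epsilon_2$. On $E$ we have $c_j(x)\ge-\epsilon_2$ and $(\lambda^*)^Tc_E(x)=O(\|c_B(x)\|^2)$. Hence $\|c_E(x)\|=O(\epsilon_2+\|c_E(x)\|^2)$. For small $U$, this gives $\|c_E(x)\|=O(\epsilon_2)$.

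**Dual feasibility.** Indices outside $F$ are already covered, with $a_i=0$. For $i\in F$, choose a bounded $u$ with $J_{B\cup F}(x)u=e_i$, so that $J_E(x)u=0$. As in [8], apply (2.5) with $w=2v_iu$ and $z_A=e_i$. By (3.1) and the bound on $\hat s$, there is a constant $C_2$ such that

$$2s_i+\epsilon_3\ge-C_2v_i^2 .$$

Since $v_i^2\le c_i(x)+\epsilon_2$, this gives the primal-dual inequality. If $s_i<-\epsilon_3$, it also gives $|s_i|\le C_2v_i^2\le C_2\epsilon_1^2/(4s_i^2)$, so $|s_i|\le(C_2\epsilon_1^2/4)^{1/3}$. $\square$

*Proof of (b).* Assume reduced LICQ. By (a), the multipliers $\hat s^k$ have a cluster point, and this is a KKT multiplier at $x^*$. Since $J_A$ has constant rank near $x^*$, each vector in $\ker J_A(x^*)$ is a limit of vectors in $\ker J_A(x^k)$. The second-order inequality therefore passes to the limit, and (T) holds.

Conversely, assume (T). In each construction below, we take $v_j^k=\sqrt{c_j(x^k)}$ and $s_j^k=0$ for $j\notin A$. We take $v_j^k=0$ for $j\in A$ unless stated otherwise. The constraint residuals then tend to zero.

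**Independence of the gradients indexed by $F$.** Let $i\in F$. Suppose that

$$\nabla c_i(x^k)\in\operatorname{span}\{\nabla c_j(x^k):j\in A\setminus\{i\}\}$$

along some sequence $x^k\to x^*$, possibly constant. Take $f=-c_i$, $s^k=-e_i$, and $v_i^k=1/k$. Then $\mathcal L_o(\cdot,s^k)\equiv0$, and every $(w,z)\in\ker G$ has $z_i=0$. These pairs are therefore $(2/k,0)$-critical.

By (T), $x^*$ is a KKT point for $f=-c_i$. This means that $i\in E$, a contradiction. Hence

$$\operatorname{rank}J_A(x)=\operatorname{rank}J_E(x)+|F|$$

on a neighborhood of $x^*$. It remains to show that $J_A$ has locally constant rank.

**Constant rank.** Suppose that $\operatorname{rank}J_A(x^k)>\operatorname{rank}J_A(x^*)$ for some $x^k\to x^*$, and let $W=\ker J_A(x^*)$. By a dimension count, there are unit vectors $u^k\in W\cap\operatorname{range}J_A(x^k)^T$. We may assume that $u^k\to u\in W$.

Take $f(x)=-\frac12(u^T(x-x^*))^2$ and $s^k=0$. For $w\in\ker J_A(x^k)$ we have $|u^Tw|\le\|u-u^k\|\,\|w\|$, so (T) applies. It yields $\lambda\ge0$, supported in $A$, such that $h=\lambda^Tc$ satisfies

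$$\nabla h(x^*)=0,\qquad w^T\nabla^2h(x^*)w\le-(u^Tw)^2\quad\text{for all }w\in W. \tag{3.2}$$

We now apply (T) to a second sequence. Let $x^k=x^*+u/k$, $s^k=k\lambda$, and $q=\nabla^2h(x^*)u$. Then $s^k\ge0$, $s^k\odot v^k=0$, and $J(x^k)^Ts^k=k\nabla h(x^k)\to q$.

If $w\in\ker J_A(x^k)$, then $\|J_A(x^*)w\|=O(\|w\|/k)$, and so $\operatorname{dist}(w,W)=O(\|w\|/k)$. Since $\nabla^2h$ is locally Lipschitz, (3.2) gives a constant $M'$ with

$$k\,w^T\nabla^2h(x^k)w\le M'\|w\|^2\quad\text{for all }w\in\ker J_A(x^k).$$

Thus (T) applies to $f(x)=q^T(x-x^*)+\frac{M'}2\|x-x^*\|^2$. The KKT conditions force $q\in W^\perp$. But $u\in W$ and $u^Tq\le-1$ by (3.2), a contradiction. $\square$

*Remark 3.1.* Under the Mangasarian–Fromovitz constraint qualification, $E$ is empty. In that case (T) is equivalent to LICQ. The failure in Section 1 thus occurs, for some objective, at every point where the Mangasarian–Fromovitz condition holds and LICQ does not.

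*Remark 3.2.* The exponent $2/3$ in (a) is sharp. Let $f(x)=\frac12x_1^2-x_1x_2+x_2^2$ and $c(x)=x$. Take $x=(2t^2,3t^2)$, $v=(\sqrt2\,t,\sqrt3\,t)$, and $s=\nabla f(x)=(-t^2,4t^2)$. On $\ker G$, the quadratic form in (2.1) equals $\frac34w_1^2-2w_1w_2+\frac83w_2^2\ge0$. So $\epsilon_1=10\sqrt2\,t^3$ and $\epsilon_2=\epsilon_3=0$, while $s_1=-t^2$.

## 4. Conclusions

Without a shift, reduced LICQ is the exact condition under which limits of approximate 2N points of (SSV) are weak 2N points of (NLP) for every objective. With a small random shift, approximate 2N points transfer with high probability and no constraint qualification. The shift has a price: the uniform rate for primal and dual feasibility is $\epsilon^{3/5}$, and the constant grows at least exponentially with the dimension. Both costs are unavoidable in a guarantee that covers every approximate 2N point of (SSV$_b$). We claim no new iteration bound, and a solver applied to (SSV$_b$) still needs its own hypotheses.

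## Appendix A. Two facts about definable families

Sets described by first-order formulas in definable data are definable. In particular, so are derivatives of definable functions. We use three further results from [15, Chapters 3, 6, and 7].

- *Definable choice.* A definable family of nonempty sets has a definable selection.
- *Monotonicity.* Outside a finite set, a definable function of one variable is locally $C^1$ and locally either constant or strictly monotone.
- *Uniform finiteness.* In a definable family of subsets of $\mathbb R$, the number of connected components is uniformly bounded.

**Lemma A.1.** *Let $Z\subset\mathbb R^q\times\mathbb R\times\mathbb R^r$ be definable, and let $T_\pi=\{t:(\pi,t,\xi)\in Z\text{ for some }\xi\}$. There is $K$, independent of $\pi$, such that $T_\pi$ is a union of at most $K$ points and at most $K$ open intervals. On each interval there is a $C^1$ curve $\xi(t)$ with monotone coordinates and $(\pi,t,\xi(t))\in Z$.*

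*Proof.* Take a definable selection $\xi(\pi,t)$. Call $t$ regular if it has a neighborhood contained in $T_\pi$ on which each coordinate of $\xi(\pi,\cdot)$ is $C^1$ and either constant or strictly monotone. By o-minimality and monotonicity, all but finitely many points of $T_\pi$ are regular.

The regular points and the nonregular points of $T_\pi$ each form a definable family. Uniform finiteness bounds the number of their components independently of $\pi$. On a component of the regular set, the type of each coordinate (constant, increasing, or decreasing) is locally constant, and hence constant. $\square$

**Lemma A.2.** *Let $(X_\pi)$ be a definable family of subsets of $\mathbb R^m$, and let $b$ be uniform on $[0,\delta]^m$. There is $C$ such that, for all $\pi$ and all $\epsilon,\delta>0$,*

$$\Pr\big[b\in X_\pi+[-\epsilon,\epsilon]^m\big]\le\Pr[b\in X_\pi]+C\epsilon/\delta .$$

*Proof.* By taking $C\ge1$, we may assume that $\epsilon\le\delta$. Put

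$$Y_0=X_\pi\cap[-\epsilon,\delta+\epsilon]^m,\qquad Y_j=Y_{j-1}+[-\epsilon,\epsilon]e_j\quad(j=1,\dots,m).$$

The event on the left implies $b\in Y_m$. All the $Y_j$ lie in a cube of side $5\delta$, and

$$\operatorname{vol}Y_0\le\operatorname{vol}(X_\pi\cap[0,\delta]^m)+2m\epsilon(3\delta)^{m-1}.$$

By uniform finiteness, each line parallel to $e_j$ meets $Y_{j-1}$ in at most $K'$ components, where $K'$ is independent of the line and of $\pi,\epsilon,\delta$. Each component grows in length by $2\epsilon$ in passing to $Y_j$. Fubini's theorem gives

$$\operatorname{vol}Y_j\le\operatorname{vol}Y_{j-1}+2K'\epsilon(5\delta)^{m-1}.$$

Sum over $j$ and divide by $\delta^m$. $\square$
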